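# Neighbor Search in Explicit Constrained Optimal Control Can Be as Slow as Sequential Search, and Factorial Without Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descriptor-function algorithm of Baotić, Borrelli, Bemporad, and Morari evaluates an explicit optimal control law by moving from region to region across violated facets. For each odd $m\ge 3$ we construct a single-input problem with a strictly convex quadratic cost, one input bound, and horizon and state dimension $m$. It has $2^m$ critical regions, and at most $m$ well-chosen moves always reach the current state. Nevertheless, on an open set of states and for almost all numberings of the regions, the algorithm examines every region that sequential search examines. With uniformly random choices it examines at least $2^m/16$ regions in expectation. If it also keeps no list of visited regions, it needs at least $((m-1)/2)!$ moves in expectation from every wrong starting region. Thus Morris's lower bound for randomized principal pivoting with P-matrices already holds for strictly convex quadratic programs. A second construction gives an exponential lower bound with Hessians of bounded condition number.

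**Key words.** constrained finite-time optimal control, point location, descriptor function, principal pivoting, lower bounds

**AMS subject classifications.** 49N10, 68Q25, 90C20, 90C31, 90C33

## 1. Introduction

The solution of a constrained finite-time optimal control (CFTOC) problem with quadratic cost is a piecewise affine (PWA) function of the state, defined on $N_{\mathcal P}$ polyhedral critical regions [2]. The main on-line task is to find the region that contains the measured state.

Baotić, Borrelli, Bemporad, and Morari [1] do this with a scalar PWA descriptor function. Comparing its pieces on two neighboring regions shows on which side of their common facet the state lies. Their Algorithm 4 crosses a violated facet and restarts whenever it meets a region that it has already visited. It evaluates at most one affine function per region. In their example its average cost is about five percent of the worst-case bound.

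We ask whether following violated facets, possibly in random order, yields a better guarantee. There is one evident obstacle. One-parameter quadratic programs can have exponentially many regions arranged in a line [9], and then a walk is long because its target is far away. The question is of interest when every target is close.

We show that closeness does not help. In our examples the adjacency graph is a cube, and from every region a path of at most $\log_2N_{\mathcal P}$ violated facets leads to the target. All regularity assumptions of [1] hold. Yet with a random numbering of the regions, or with uniformly random choices on-line, the expected number of regions examined is a constant fraction of $N_{\mathcal P}$ on an open set of states.

On such partitions, crossing a violated facet is a single principal pivot for a linear complementarity problem [12]. The closest earlier result is that of Morris [11]: for odd $m$, the uniformly random rule, known as Random Edge, can need $((m-1)/2)!$ pivots in expectation on a P-matrix of order $m$. His matrices are neither symmetric nor positive definite. Symmetric positive definite matrices impose additional combinatorial restrictions on the pivots, although cycles remain possible [8]. For such matrices Fathi [5] proved an exponential bound for the deterministic least-index rule. To our knowledge, no superpolynomial bound for Random Edge was known in this class. We obtain Morris's bound in full. As in [11], the analysis rests on a drift away from the solution, but the matrices are different.

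Superpolynomial bounds are also known for the random-edge simplex method [7] and for stochastic walks in general planar triangulations [4]. In the other direction, every pivot sequence has linear length for K-matrices [6].

Section 2 defines the control problems and the search algorithms. Section 3 proves the lower bounds. Section 4 gives numerical values for the main construction.

## 2. The CFTOC problem, its regions, and the search

A prime denotes transposition, $e_j$ is the $j$th unit vector, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm. For $\mathcal S\subseteq\{1,\dots,m\}$, $M_{\mathcal S}$ is the corresponding principal submatrix of $M$. Symmetric difference is denoted by $\triangle$.

### 2.1. Problem formulation

Consider the controllable single-input system

$$x(t+1)=Ax(t)+Bu(t),\qquad u(t)\ge0, \tag{1}$$

where $x(t)\in\mathbb R^m$, $Ae_j=e_{j-1}$ with indices modulo $m$, and $B=e_m$. Given $H=H'\succ0$, choose $\rho>0$ with $H-\rho I\succ0$. The horizon is $m$, the optimization vector is $U=[u_0,\dots,u_{m-1}]'$, and the cost is

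$$J(x_0,U)=x_m'(H-\rho I)x_m+\rho\sum_{k=0}^{m-1}u_k^2. \tag{2}$$

Since $x_m=x_0+U$, the CFTOC problem at $x_0=x$ is equivalent to the quadratic program (QP)

$$\min_{U\ge0}\ \tfrac12U'HU+b'U,\qquad b=(H-\rho I)x. \tag{3}$$

Its constraint gradients are linearly independent, so it is nondegenerate in the sense of [1].

### 2.2. Critical regions

We use the standard complementarity description of (3); see [3, 12].

**Definition 1.** A matrix $M\in\mathbb R^{m\times m}$ is *admissible* if $z'Mz>0$ for all $z\ne0$ and there are signs $\sigma_j\in\{1,-1\}$ such that $M_{aj}=\sigma_a\sigma_jM_{ja}$ for all $a,j$.

All principal minors of an admissible matrix are positive. Hence, for each $q\in\mathbb R^m$ and each index set $\mathcal S$, the system

$$w=q+Mz,\qquad w_j=0\ \ (j\in\mathcal S),\qquad z_j=0\ \ (j\notin\mathcal S) \tag{4}$$

has a unique solution $(z^{\mathcal S},w^{\mathcal S})$. An index $j$ is *violated at* $\mathcal S$ if $z_j^{\mathcal S}<0$ or $w_j^{\mathcal S}<0$. Eliminating the variables indexed by $\mathcal S$ gives

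$$z_j^{\mathcal S\cup\{j\}}=-\frac{\det M_{\mathcal S}}{\det M_{\mathcal S\cup\{j\}}}\;w_j^{\mathcal S}\qquad(j\notin\mathcal S). \tag{5}$$

A state is *generic* if it lies on no facet hyperplane of a critical region.

**Lemma 1.** *For every admissible $M$ there are a problem (1)–(2) and an invertible linear map $x\mapsto q$ with the following properties.*

1. *The critical regions are the $2^m$ simplicial cones $\mathcal P_{\mathcal S}=\{x: z^{\mathcal S}\ge0,\ w^{\mathcal S}\ge0\}$.*
2. *The $j$th facet of $\mathcal P_{\mathcal S}$ is also a facet of $\mathcal P_{\mathcal S\triangle\{j\}}$. A state violates this facet of $\mathcal P_{\mathcal S}$ exactly when $j$ is violated at $\mathcal S$.*
3. *If $x\in\operatorname{int}\mathcal P_{\mathcal T}$ and $\mathcal S\ne\mathcal T$, then some index in $\mathcal S\triangle\mathcal T$ is violated at $\mathcal S$.*

*Proof.* Grouping the indices by sign, write

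$$M=\begin{bmatrix}M_+&C\\-C'&M_-\end{bmatrix},$$

where $M_+$ and $M_-$ are symmetric positive definite. Put $U=(z_+,w_-)$ and $\lambda=(w_+,z_-)$. Then $w=q+Mz$ is equivalent to $\lambda=HU+b$, where

$$H=\begin{bmatrix}I&C\\0&I\end{bmatrix}\begin{bmatrix}M_+&0\\0&M_-^{-1}\end{bmatrix}\begin{bmatrix}I&0\\C'&I\end{bmatrix},\qquad b=\begin{bmatrix}q_+-CM_-^{-1}q_-\\-M_-^{-1}q_-\end{bmatrix}. \tag{6}$$

Here $H=H'\succ0$, and the maps $q\mapsto b$ and $x\mapsto b$ are invertible. The conditions $z,w\ge0$, $z'w=0$ are the Karush–Kuhn–Tucker conditions of (3), which have exactly one solution. Therefore the sets $\mathcal P_{\mathcal S}$ are the critical regions.

In the coordinates $q$, the cone $\mathcal P_{\mathcal S}$ is generated by the linearly independent vectors $-Me_j$ for $j\in\mathcal S$ and $e_j$ for $j\notin\mathcal S$. The coefficients of $q$ in this basis are $z_j^{\mathcal S}$ and $w_j^{\mathcal S}$, respectively. This proves statements 1 and 2.

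In statement 3 the vectors $z^{\mathcal S}$ and $z^{\mathcal T}$ differ, because $x\notin\mathcal P_{\mathcal S}$. Hence

$$0<(z^{\mathcal S}-z^{\mathcal T})'(w^{\mathcal S}-w^{\mathcal T})=-(z^{\mathcal S})'w^{\mathcal T}-(z^{\mathcal T})'w^{\mathcal S}.$$

So for some $j$, either $z_j^{\mathcal S}<0<w_j^{\mathcal T}$ or $w_j^{\mathcal S}<0<z_j^{\mathcal T}$. In both cases $j\in\mathcal S\triangle\mathcal T$. ∎

By statement 3, the target can be reached from any region by crossing at most $m=\log_2N_{\mathcal P}$ violated facets. Every problem (1)–(2) is covered by the lemma, since one may take $M=H$.

### 2.3. Search algorithms

A descriptor function is a continuous scalar function, affine on each region, whose gradients differ on neighboring regions. One exists by [1, Lemma 2 and Theorem 4]. The difference of two neighboring pieces vanishes exactly on the hyperplane of their common facet. At a generic state, comparing these pieces therefore tests whether that facet is violated, whichever descriptor function is used.

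In these terms, Algorithm 4 of [1] reads as follows.

```
ALGORITHM 1 (descriptor search).
1. Select an unvisited region as the current region.
2. Mark the current region as visited. Test its facets in some
   order until one is violated. If none is, return this region.
3. If the neighbor across that facet is visited, go to step 1.
   Otherwise make it the current region and go to step 2.
```

Each visited region requires the evaluation of its affine piece. The choices in steps 1 and 2 are left open in [1], and we consider two rules.

- Under the *ordered rule*, the regions are numbered off-line. Step 1 takes the lowest-numbered unvisited region, and step 2 tests the neighbors in increasing order.
- Under the *randomized rule*, step 1 takes a uniformly random unvisited region, and step 2 uses a fresh uniformly random order.

Randomization also makes it possible to drop the list of visited regions. The result is the Random Edge rule.

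```
ALGORITHM 2 (memoryless search).
1. If no facet of the current region is violated, return it.
2. Cross a uniformly random violated facet and go to step 1.
```

By Lemma 1, any $m$ consecutive moves of Algorithm 2 reach the target with probability at least $m^{-m}$. For every problem (1)–(2) and every generic state, the number $T$ of moves therefore satisfies

$$\mathbb E\,T\le m^{m+1}. \tag{7}$$

## 3. Lower bounds

We first construct a problem in which, near the target, almost all violated facets lead away from it. We then apply this construction to both algorithms.

### 3.1. Construction

Let $m=2L+1\ge3$ and place the indices $1,\dots,m$ on a circle. Let $d(a,j)\in\{0,\dots,m-1\}$ be the residue of $j-a$ modulo $m$, and define the arc

$$\mathcal A_a=\{j: d(a,j)\le L\}.$$

For $j\ne a$, exactly one of $j\in\mathcal A_a$ and $a\in\mathcal A_j$ holds. Set $\sigma_j=1$ for $j\le L+1$ and $\sigma_j=-1$ otherwise. The two sign classes are intervals of $L+1$ and $L$ indices, which gives two facts:

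- **(F1)** If $\sigma_a=\sigma_j$, then $j\in\mathcal A_a$ if and only if $j\ge a$.
- **(F2)** The sign changes at most once along each arc.

Let $\varepsilon=1/(300m^7)$. For $j\in\mathcal A_a$ and $d=d(a,j)$, define

$$p_{ja}=d(m-d)+m^2(1-\sigma_a\sigma_j),\qquad M_{ja}=a(1+\varepsilon p_{ja}),\qquad M_{aj}=\sigma_a\sigma_jM_{ja}. \tag{8}$$

This specifies every entry of $M$. Note that $p_{aa}=0$ and $0\le p_{ja}\le3m^2$. Let $M^0$ be the matrix obtained by replacing $\varepsilon$ with zero. Entrywise estimates give

$$\|M-M^0\|\le3\varepsilon m^4,\qquad \|M\|\le2m^2. \tag{9}$$

**Lemma 2.** *For all $z$ we have $z'M^0z\ge\|z\|^2/4$ and $z'Mz\ge\|z\|^2/8$. In particular, $M$ is admissible.*

*Proof.* Entries joining indices of opposite signs cancel in the quadratic form. Within a sign class, (F1) gives $M^0_{aj}=\min(a,j)$. For any $v\in\mathbb R^m$,

$$\sum_{a,j}\min(a,j)\,v_av_j=\sum_{k=1}^m\Big(\sum_{j\ge k}v_j\Big)^2\ge\tfrac14\|v\|^2,$$

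because each $v_k$ is the difference of two consecutive tail sums. Apply this to the restriction of $z$ to each sign class and add. The bound for $M$ follows from (9). ∎

The next lemma determines the effect of the perturbation in (8).

**Lemma 3.** *Let $a\in\mathcal S\subseteq\mathcal A_a$ and $p=(p_{ja})_{j\in\mathcal S}$. The solution of $M^0_{\mathcal S}\zeta=p$ satisfies $\zeta_j\ge1$ for all $j\in\mathcal S\setminus\{a\}$.*

*Proof.* List $\mathcal S$ as $s_0=a,s_1,\dots,s_r$ in increasing order of $d_t=d(a,s_t)$, and write $\tau_t=\sigma_{s_t}$. For $k\le t$ we have $s_t\in\mathcal A_{s_k}$, so

$$M^0_{s_ts_k}=s_k,\qquad M^0_{s_ks_t}=\tau_k\tau_ts_k.$$

For $1\le t\le r$, subtract the equation in row $s_{t-1}$ from that in row $s_t$. The columns $s_0,\dots,s_{t-1}$ cancel, and we obtain

$$c_t:=\tau_t\sum_{k\ge t}\tau_k\zeta_{s_k}=\frac{p_{s_ta}-p_{s_{t-1}a}}{s_t-\tau_t\tau_{t-1}s_{t-1}}.$$

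If $\tau_t=\tau_{t-1}$, then $s_t-s_{t-1}=d_t-d_{t-1}$ by (F1). Consequently,

$$c_t=m-d_t-d_{t-1}\in[2,m-1]. \tag{10}$$

If $\tau_t\ne\tau_{t-1}$, then $\tau_{t-1}=\sigma_a$ by (F2). Since $d(m-d)$ increases on $[0,L]$,

$$c_t\ge\frac{2m^2}{s_t+s_{t-1}}>m. \tag{11}$$

Now $\zeta_{s_r}=c_r$, and $\zeta_{s_t}=c_t-\tau_t\tau_{t+1}c_{t+1}$ for $1\le t<r$. There are three cases.

- If $t=r$ or $\tau_{t+1}\ne\tau_t$, then $\zeta_{s_t}\ge c_t\ge2$.
- If $\tau_{t-1}=\tau_t=\tau_{t+1}$, then (10) gives $\zeta_{s_t}=d_{t+1}-d_{t-1}\ge2$.
- If $\tau_{t-1}\ne\tau_t=\tau_{t+1}$, then (10) and (11) give $\zeta_{s_t}>1$. ∎

**Theorem 1.** *Let $m=2L+1\ge3$, and consider the CFTOC problem obtained from (8) by Lemma 1. There is a nonempty open set $\mathcal X_0\subset\operatorname{int}\mathcal P_\emptyset$ of generic states with the following property. Whenever $x\in\mathcal X_0$ and $a\in\mathcal S\subseteq\mathcal A_a$, the indices violated at $\mathcal S$ are exactly*

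$$\{a\}\cup(\mathcal A_a\setminus\mathcal S). \tag{12}$$

*Proof.* First take $q=\mathbf 1$, which corresponds to an interior point of $\mathcal P_\emptyset$. Let $p$ and $\zeta$ be as in Lemma 3, and let $\xi=M_{\mathcal S}^{-1}p$. Extend $\xi$ and $\zeta$ by zeros outside $\mathcal S$. Since $M_{ja}/a=1+\varepsilon p_{ja}$ for $j\in\mathcal S$, the solution of (4) is

$$z^{\mathcal S}=-\frac1a\,e_a+\varepsilon\xi.$$

Lemma 2 gives $\|\xi\|\le8\|p\|\le24m^3$. On $\mathcal S$ we have $M^0_{\mathcal S}(\zeta-\xi)=(M-M^0)_{\mathcal S}\,\xi$, so

$$\|\zeta-\xi\|\le4\cdot3\varepsilon m^4\cdot24m^3=\frac{288}{300}<1.$$

We examine the four kinds of index.

(i) For $j\in\mathcal S\setminus\{a\}$, Lemma 3 gives $\xi_j>0$. Thus $z_j^{\mathcal S}>0$.

(ii) For $j=a$, we have $z_a^{\mathcal S}\le-1/m+24\varepsilon m^3<0$.

(iii) For $j\in\mathcal A_a\setminus\mathcal S$, apply (i) to $\mathcal S\cup\{j\}$. Then (5) gives $w_j^{\mathcal S}<0$.

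(iv) For $j\notin\mathcal A_a$, we have $M_{ja}=\sigma_a\sigma_j\,j\,(1+\varepsilon p_{aj})$. Either this entry is negative, or $j<a$ by (F1). In both cases $M_{ja}/a\le1-1/m+3\varepsilon m^2$. By (9),

$$w_j^{\mathcal S}=1-\frac{M_{ja}}a+\varepsilon(M\xi)_j\ge\frac1m-3\varepsilon m^2-48\varepsilon m^5>0.$$

These finitely many strict inequalities persist in a neighborhood of $q=\mathbf 1$. Removing the facet hyperplanes from the corresponding neighborhood in the state space gives $\mathcal X_0$. ∎

*Remark 3.1.* The data of this problem can be taken rational, with bit length polynomial in $m$. Since all the inequalities are strict, the conclusion also survives sufficiently small symmetric perturbations of $H$.

### 3.2. Descriptor search

Sequential search examines the regions in the order of their numbers until it reaches the target. We compare Algorithm 1 with it.

**Theorem 2.** *Consider the problem of Theorem 1 and a state $x\in\mathcal X_0$.*

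1. *For all but a fraction of at most $(1+\ln m)/L$ of the numberings, Algorithm 1 with the ordered rule visits every region that sequential search examines.*
2. *Algorithm 1 with the randomized rule visits at least $N_{\mathcal P}/16$ regions in expectation.*

*Proof.* Step 3 can enter the target $\mathcal P_\emptyset$ only from a region $\mathcal P_{\{a\}}$. By (12), each of these $m$ regions has $L+1$ violated facets, exactly one of which leads to the target. Call the target *hidden* if, in every one of these regions, another violated facet comes earlier in the testing order. A hidden target can be reached only in step 1.

For statement 1, generate a uniform numbering by sorting independent uniform labels in $[0,1]$. Suppose that the target has label $\alpha$. A given neighbor then selects it with probability $(1-\alpha)^L$. The probability that the target is not hidden is therefore at most

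$$\int_0^1\min\{1,me^{-L\alpha}\}\,d\alpha\le\frac{1+\ln m}{L}.$$

Step 1 selects the target only after all lower-numbered regions have been visited. This proves statement 1.

For statement 2, note that each region is visited at most once, so all testing orders may be drawn independently in advance. Draw also an independent uniform permutation $\pi$ of the regions, and let step 1 take the first unvisited region in $\pi$. Given the history, the relative order of the unvisited regions is uniform. This procedure therefore implements the randomized rule.

The target is hidden with probability

$$\Big(\frac{L}{L+1}\Big)^{2L+1}\ge\frac18,$$

since the left side increases with $L$. This event is independent of $\pi$. When it occurs, the number of visited regions is at least the position of the target in $\pi$, whose mean is $(N_{\mathcal P}+1)/2$. ∎

### 3.3. Memoryless search

**Theorem 3.** *Consider the problem of Theorem 1 and a state $x\in\mathcal X_0$. From every starting region other than the target, the number $T$ of moves of Algorithm 2 satisfies*

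$$\mathbb E\,T\ge L!=\Big(\frac{m-1}2\Big)!,\qquad \Pr\{T\le(L-1)!\}\le\frac3L.$$

*Proof.* Every path to $\emptyset$ passes through a singleton. By the strong Markov property, it suffices to start at one.

Let $\mathcal F$ be the family of sets $\mathcal S$ such that $a\in\mathcal S\subseteq\mathcal A_a$ for some $a$. By (12), a move from such a set either adds an element of $\mathcal A_a$ or removes $a$. In the second case, the remaining set is empty or lies in the arc of its first element after $a$. Thus the walk stays in $\mathcal F$ until it terminates.

Let $k_t$ be the size of the set after $t$ moves. At size $k\in\{1,\dots,L+1\}$, one available move decreases the size and $L+1-k$ moves increase it. Define

$$h(k)=\sum_{j=0}^{L-k}j!\quad(0\le k\le L),\qquad h(L+1)=0.$$

For $1\le k\le L$,

$$h(k-1)-h(k)=(L+1-k)\,\big(h(k)-h(k+1)\big).$$

Hence the expected change of $h$ in one move is zero at these sizes. At size $L+1$ the change is one. It follows that

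$$\mathbb E\,h(k_{\min(t,T)})\le h(1)+\mathbb E\min(t,T). \tag{13}$$

By (7), $T$ is finite almost surely. Letting $t\to\infty$ in (13) gives $\mathbb E\,T\ge h(0)-h(1)=L!$.

Inequality (13) also gives $h(0)\Pr\{T\le t\}\le h(1)+t$. Take $t=(L-1)!$ and use $h(0)\ge L!$ and $h(1)\le2(L-1)!$. ∎

**Corollary 1.** *Consider strictly convex QPs (3) with an odd number $m$ of variables and generic $b$. The worst-case expected number of pivots of Random Edge on this class is $2^{\Theta(m\log m)}$.*

*Proof.* Combine Theorem 3 with (7). ∎

*Remark 3.2.* A receding horizon controller would naturally start from the region found at the preceding sampling instant. Theorem 3 applies even when that region is adjacent to the correct one.

### 3.4. Hessians of bounded condition number

The construction (8) uses widely separated scales. We now show that an exponential lower bound does not require a growing condition number. This bound also holds with high probability for both randomized algorithms.

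**Theorem 4.** *There are absolute constants $\kappa,c>0$ with the following property. For every sufficiently large $m$ divisible by 3, there is a problem (1)–(2) whose Hessian $H$ has condition number at most $\kappa$, together with a nonempty open set of states. At each of these states, each of the following algorithms makes more than $N_{\mathcal P}^{\,c}$ region visits with probability at least $1-N_{\mathcal P}^{-c}$:*

- *Algorithm 1 with the randomized rule;*
- *Algorithm 2 from a uniformly random starting region.*

*Proof.* We give the construction, determine the violated indices, and then show that the walk circulates for a long time.

*Construction.* Write $m=3n$ and divide the indices into groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of size $n$. Group subscripts are read modulo 3. Let

$$K=\begin{bmatrix}1&2&2\\2&5&-6\\-2&6&1\end{bmatrix},\qquad(\gamma_1,\gamma_2,\gamma_3)=(10^9,10^5,10^5).$$

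The matrix $K$ is admissible with signs $(1,1,-1)$. Under (6) it corresponds to the three-variable cyclic example in [8]. Define

$$M_{kl}=\frac{K_{ij}}n+\frac{\delta_{kl}}{\gamma_i}\qquad(k\in\mathcal G_i,\ l\in\mathcal G_j),$$

where $\delta_{kl}$ is the Kronecker symbol. This matrix is admissible, with $\|M\|\le12$ and $z'Mz\ge10^{-9}\|z\|^2$. By (6), the condition number of $H$ is bounded independently of $n$.

*Violated indices.* Take $q=\mathbf 1$, so that the target is $\mathcal P_\emptyset$. For an index set $\mathcal S$, put

$$t_i=\frac{\gamma_i|\mathcal S\cap\mathcal G_i|}{n},\qquad Z_i=\frac1n\sum_{k\in\mathcal G_i}z_k^{\mathcal S},\qquad v=-\mathbf 1-KZ.$$

For $k\in\mathcal G_i$, system (4) gives $z_k^{\mathcal S}=\gamma_iv_i$ if $k\in\mathcal S$, and $w_k^{\mathcal S}=-v_i$ otherwise.

If $v_i<0$, the violated indices of $\mathcal G_i$ are exactly those in $\mathcal S$, and we say that the group *drains*. If $v_i>0$, they are exactly those outside $\mathcal S$, and the group *fills*.

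We have $Z_i=t_iv_i$, and therefore $(I+K\operatorname{diag}(t))v=-\mathbf 1$. The determinant $\Delta$ of this system is positive because all principal minors of $K$ are positive. Cramer's rule gives

$$\begin{aligned}\Delta v_1&=t_3(1-29t_2)-1-3t_2,\\ \Delta v_2&=t_1(1-25t_3)-1-7t_3,\\ \Delta v_3&=t_2(1-13t_1)-1-3t_1.\end{aligned}$$

Two rules follow.

- **(R1)** If $t_i\ge3$, then $\mathcal G_{i-1}$ drains.
- **(R2)** If $t_i\ge3$ and $t_{i-1}\le1/64$, then $\mathcal G_{i+1}$ fills.

These rules rest on finitely many strict inequalities, so they hold on a nonempty open set of generic states in $\mathcal P_\emptyset$. Fix such a state. We use no other information about the violated indices.

*Clocks.* Give each index an independent Poisson clock of rate one. When a clock rings, change the membership of its index in $\mathcal S$ if that index is violated. The sequence of changes is a run of Algorithm 2.

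Consider a set of at least $10^{-9}n$ indices determined at a stopping time, and a duration $s\in\{1,6,16\}$. By Hoeffding's inequality, the fraction of these clocks that stay silent for that duration lies in

$$[\,0.9e^{-s},\ 1.1e^{-s}\,], \tag{14}$$

except with probability at most $e^{-c_0n}$. Here $c_0\in(0,1/18]$ is an absolute constant and $n$ is sufficiently large.

*One phase.* Call $\mathcal S$ *$i$-ready* if $t_i\ge24$ and $t_{i-1}\le1/64$. Start at an $i$-ready set, and let $\theta$ be the first time at which $t_i<4$. This time is finite almost surely. For $n\ge10^9$ we still have $t_i\ge3$ at time $\theta$. By (R1) and (R2), $\mathcal G_{i-1}$ drains and $\mathcal G_{i+1}$ fills throughout $[0,\theta]$.

Apply (14) with $s=1$ to $\mathcal S\cap\mathcal G_i$ and to $\mathcal G_{i+1}$. The silent members of the first set keep $t_i>7$ until time 1, so $\theta>1$. More than half of the clocks of the second set ring by time 1. Thus $|\mathcal S\cap\mathcal G_{i+1}|\ge n/2$ at time $\theta$.

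At time $\theta$, apply (14) with $s=6$ to $\mathcal S\cap\mathcal G_{i+1}$ and to $\mathcal S\cap\mathcal G_i$. Throughout $[\theta,\theta+6]$,

$$t_{i+1}\ge10^5\cdot\tfrac12\cdot0.9e^{-6}>24.$$

By (R1), $\mathcal G_i$ drains during this interval. At its end, $t_i\le4\cdot1.1e^{-6}<1/64$.

Hence, except with probability at most $4e^{-c_0n}$, the walk reaches an $(i+1)$-ready set. On the way it makes at least one move and avoids $\emptyset$.

*The first phase.* Suppose that initially $|\mathcal S\cap\mathcal G_1|\ge n/3$. Apply (14) with $s=16$ to this set and to $\mathcal G_3$. Throughout $[0,16]$,

$$t_1\ge10^9\cdot\tfrac13\cdot0.9e^{-16}>24.$$

So $\mathcal G_3$ drains, and at time 16 we have $t_3\le10^5\cdot1.1e^{-16}<1/64$. The set is then 1-ready.

From such a start, the probability of reaching the target within $R$ moves is therefore at most $(4R+2)e^{-c_0n}$. A uniform start fails the condition $|\mathcal S\cap\mathcal G_1|\ge n/3$ with probability at most $e^{-n/18}$.

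*Restarts.* In Algorithm 1, the moves between two restarts form an initial segment of a run of Algorithm 2. As long as at most half of the regions are visited, a restart fails the starting condition with conditional probability at most $2e^{-n/18}$. Thus, for $R\le N_{\mathcal P}/2$, either algorithm terminates within $R$ visits with probability at most

$$R\,\big(2e^{-n/18}+(4R+2)e^{-c_0n}\big).$$

Taking $R=\lceil e^{c_0n/4}\rceil$ and recalling that $N_{\mathcal P}=2^{3n}$ completes the proof. ∎

*Remark 3.3.* In Theorem 4, $\kappa$ is large and $c$ is small; we have not optimized them. All our lower bounds concern worst-case states in growing dimension, and the selection rules of section 2.3. They do not cover specially designed numberings, rules that use the size of a violation, or rules that try another facet instead of restarting.

*Remark 3.4.* The comparisons themselves are not the obstacle. If the next region may be chosen freely, the classical cutting-plane argument locates a generic state of (1)–(2) after examining $O(m^3)$ regions.

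To see this, choose one point in each open cell of the arrangement of all facet hyperplanes. There are at most $(m2^m+1)^m$ such points. By the centerpoint theorem [10], some point has the property that every closed halfspace containing it contains at least a fraction $1/(m+1)$ of the remaining chosen points. Examine a region containing this centerpoint. If one of its facets is violated, discard all chosen points on the region's side of that facet. The point in the state's own cell is never discarded, so this happens at most $m(m+1)\ln(m2^m+1)$ times. This strategy is a precomputed search tree of the kind used in [13], and it need not retain the small storage of [1].

## 4. Example

For the problems of Theorem 1, the expected length of the memoryless search can be computed exactly. Let $E_j$ be the expected time until the size first decreases below its initial value, starting from a set in $\mathcal F$ of size $L+1-j$. Conditioning on the first move gives

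$$E_0=1,\qquad E_j=j+1+jE_{j-1}.$$

From a neighbor of the target, the expected number of moves is $E_L$. Table 1 lists some values. In every row, a single move would suffice.

**Table 1.** *Algorithm 2 started in a region adjacent to the target.*

| Horizon $m$ | Regions $N_{\mathcal P}$ | Expected number of moves |
|---|---|---|
| 11 | 2,048 | 651 |
| 21 | 2,097,152 | 19,728,201 |
| 31 | $\approx2.1\cdot10^{9}$ | $\approx7.1\cdot10^{12}$ |
| 41 | $\approx2.2\cdot10^{12}$ | $\approx1.3\cdot10^{19}$ |

## 5. Conclusion

We constructed nondegenerate, strictly convex CFTOC problems in which every generic state can be reached by crossing at most $\log_2N_{\mathcal P}$ violated facets. At worst-case states these problems show the following.

1. Under a random numbering or uniformly random choices, the bound of one affine evaluation per region for the descriptor search of [1] cannot be improved by more than a constant factor in expectation.
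2. Without the list of visited regions, the uniformly random search can take a factorial expected number of moves, even from a neighbor of the target.
3. Both randomized searches can take exponentially long even when the Hessian has bounded condition number.
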